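\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\uRC}{\mathbf{u}_{\mathrm{RC}}}
\newcommand{\ORC}{\boldsymbol{\Omega}_{\mathrm{RC}}}
\newcommand{\av}[1]{\bigl\langle #1 \bigr\rangle}

\title{A short proof of the calibration bias theorem for Cox regression via risk-set centering}
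\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates extracted from clinical records by AI contain errors, and these errors bias Cox regression.
The main theorem of \citet{sondhi2026} writes the bias as a computable calibration term plus a residual bounded by a constant times the size of the coefficient times the root mean square calibration error.
We give a short proof based on one fact: a covariate centered at its weighted risk-set mean has weighted mean zero.
Applied to the calibrated covariates, this fact and the Cauchy--Schwarz inequality bound the score from above.
Applied to the true covariates, they bound the information from below.
The proof allows unbounded covariates and covariate-dependent censoring, and it uses no expansion of risk-set averages.
An explicit example shows that the rate is attained, and that the decomposition, which is exact with the information averaged along a segment, need not be exact with the information at the true coefficient.
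\end{abstract}

\section{Introduction}
\label{sec:intro}

Survival analyses of health records often use covariates $\bX^*$ produced by an extraction algorithm in place of the true covariates $\bX$.
A Cox model fit to $\bX^*$ then estimates a vector $\bbeta^*$ other than the true coefficient $\bbeta$.
If the supplier of the data reports the slope matrix $\bB$ of the regression of $\bX$ on $\bX^*$, the analyst can multiply the estimate by $(\bB^\top)^{-1}$.
This is a form of regression calibration (RC).
Theorem~1 of \citet{sondhi2026} justifies it by bounding the remaining bias by $O(\|\bbeta\|\sigma)$, where $\sigma^2 = \|\E[\Var(\bX \mid \bX^*)]\|$.

The original proof runs to several pages.
It splits the RC score into three terms, analyzes the double projection $\E[\E[\bX \mid \bX^*] \mid \bX]$, and expands two risk-set moments and their ratio.
Under covariate-dependent censoring, two of the resulting pieces do not vanish with $\bbeta$, so they must be isolated and then cancelled by a martingale argument.
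This suggests a question:
\begin{quote}
\emph{Can the RC score be written so that both factors, $\|\bbeta\|$ and $\sigma$, are visible at once?}
\end{quote}

It can, and we make three contributions.
First, we write the score as a single integral containing the factor $e^{\bbeta^\top\bX} - e^{\bbeta^\top\E[\bX \mid \bX^*]}$.
One application of Cauchy--Schwarz then replaces all of the steps just listed.
Second, we use the same device to bound the RC information from below.
This shows that $\bbeta^*$ exists and makes exact the inversion of the score, which the original proof carries out by a first-order approximation.
Third, we solve an example in closed form, which shows that the rate is attained and settles how the information matrix in the theorem should be read.

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:bias} states the theorem.
Section~\ref{sec:example} gives the example, and Section~\ref{sec:discussion} discusses the scope of the argument.
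The complete proof is in Appendix~\ref{app:proof}.

\subsection*{Generalizable Insights}

\begin{enumerate}
\item A misspecified Cox score is easily bounded by comparing the true and working hazards on the same risk set. The censoring law then enters only through the at-risk indicator and needs no separate analysis.
\item The bound rests on the mean square distance between the true and calibrated covariates. It therefore also covers least-squares calibration when the conditional mean is nonlinear (Section~\ref{sec:bias_cov}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Measurement error in Cox models.}
RC for failure time data goes back to \citet{prentice1982} and was developed by \citet{wang1997}.
Correcting fitted coefficients by an inverse calibration matrix is standard in epidemiology \citep{spiegelman1997}.
\citet{hughes1993} and \citet{kong1999} studied the attenuation of the naive estimator.
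The theorem proved here is due to \citet{sondhi2026}, and we know of no other proof of it under the same assumptions.
We keep the linear change of variables that opens and closes that proof (Steps~1 and~3 in Appendix~\ref{app:proof}) and replace its main part (Step~2).

\paragraph{Misspecified partial likelihood.}
\citet{struthers1986} and \citet{lin1989} identified the limit of a misspecified Cox fit with the root of a population score.
The centering identity that we use is classical: it is what turns the correctly specified score into a martingale integral \citep{andersen1982}.
\citet{wang2026} recently bounded the bias of a Cox treatment coefficient by the $L^2$ error in a prognostic offset, with a sharp leading constant.
That result is close in spirit to the present one, but it assumes bounded risk functions and a conditional probability of remaining at risk that is bounded away from zero.

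\paragraph{Perturbation of concave criteria.}
Locating a maximizer from a small gradient and a lower bound on curvature is a standard method.
\citet{hjort1993} and \citet{kuchibhotla2018} develop arguments of this kind, with applications to Cox regression, and the latter also bounds the error of one Newton step.
Our contribution is the short derivation of the gradient and curvature bounds in the present setting.

\section{The Bias Decomposition}
\label{sec:bias}

\subsection{Setup and Notation}
\label{sec:setup}

Subjects are independent copies of $(T, \Delta, \bX, \bX^*)$.
Here $T \in [0,\tau]$ is the follow-up time, $\Delta$ indicates that follow-up ended in an event, and $\bX, \bX^* \in \R^p$.
Put $Y(t) = \ind(T \ge t)$ and
\[
\bZ = \E[\bX \mid \bX^*], \qquad \beps = \bX - \bZ, \qquad \bSig_{X|X^*} = \Var(\bX \mid \bX^*), \qquad \sigma = \|\E[\bSig_{X|X^*}]\|^{1/2}.
\]
Norms are Euclidean or operator norms, and $\bv^{\otimes 2} = \bv\bv^\top$.
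Note that $\E[\beps^{\otimes 2}] = \E[\bSig_{X|X^*}]$.
The risk-set totals and means are
\begin{align*}
s(t) &= \E[Y(t)e^{\bbeta^\top\bX}], & \bar\bX(t) &= \E[Y(t)e^{\bbeta^\top\bX}\bX]/s(t),\\
s_{\bth}(t) &= \E[Y(t)e^{\bth^\top\bZ}], & \bar\bZ_{\bth}(t) &= \E[Y(t)e^{\bth^\top\bZ}\bZ]/s_{\bth}(t),
\end{align*}
and the Fisher information of the true model is $\bJ = \E[\Delta\{\bX - \bar\bX(T)\}^{\otimes 2}]$.

\paragraph{Working assumptions.}
We use the assumptions of \citet{sondhi2026}, giving names to the bounds.
\begin{enumerate}
\item[(A1)] \emph{Cox model and regularity.} Given $\bX$, the event time has hazard $\lambda_0(t)e^{\bbeta^\top\bX}$ and is independent of the censoring time. Further, (i) $\bbeta$ belongs to a compact set $\mathcal{B}$; (ii) $\bX$ is sub-Gaussian, say $\E[e^{\|\bX\|^2/K^2}] \le 2$; (iii) $\Lambda_0(\tau) = \int_0^\tau \lambda_0(t)\,dt \le L$ and $s(t) \ge s_{\min} > 0$ on $[0,\tau]$; (iv) $\bJ \succeq \kappa\bI$ for some $\kappa > 0$.
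\item[(A2)] \emph{Non-differential error.} $\bX^*$ and $(T,\Delta)$ are independent given $\bX$.
\item[(A3)] \emph{Linear calibration.} $\bZ = \mathbf{a} + \bB\bX^*$ with $\bB$ nonsingular.
\end{enumerate}
Condition (iv) spells out the usual information condition \citep[Condition~D]{andersen1982}, which the original assumptions invoke without detail.
It is needed to identify $\bbeta$: if $\bJ\bv = \mathbf{0}$, the coefficient $\bbeta + \bv$ with baseline hazard $\lambda_0 e^{-\bv^\top\bar\bX}$ gives the same law of the data.
We do not need the original conditions on the tails of $\bX^*$ or on the condition number of $\bB$.

A \emph{constant} means a number depending only on $p$, $\mathcal{B}$, $K$, $L$, $s_{\min}$ and $\kappa$.
In particular, constants do not depend on the extraction mechanism.
Once the law of $\bX$, the baseline hazard and the censoring survival function $G(t \mid \bX)$ are fixed, a single choice of $s_{\min}$ and $\kappa$ serves for all $\bbeta \in \mathcal{B}$.
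Indeed, $\E[Y(t) \mid \bX] = G(t \mid \bX)\exp\{-\Lambda_0(t)e^{\bbeta^\top\bX}\}$, so $s(\tau)$ and $\bJ$ are continuous in $\bbeta$, and whether they are positive does not depend on $\bbeta$.

\subsection{Bias from Covariate Extraction Error}
\label{sec:bias_cov}

The population RC log partial likelihood, score and information are
\begin{align*}
\ell(\bth) &= \E\bigl[\Delta\{\bth^\top\bZ - \log s_{\bth}(T)\}\bigr],\\
\uRC(\bth) = \nabla\ell(\bth) &= \E\bigl[\Delta\{\bZ - \bar\bZ_{\bth}(T)\}\bigr],\\
\bOm(\bth) = -\nabla^2\ell(\bth) &= \E\bigl[\Delta\,\mathbf{V}_{\bth}(T)\bigr],
\end{align*}
where $\mathbf{V}_{\bth}(t) = \E[Y(t)e^{\bth^\top\bZ}\{\bZ - \bar\bZ_{\bth}(t)\}^{\otimes 2}]/s_{\bth}(t)$.
Since $\mathbf{V}_{\bth}$ is a covariance matrix, $\ell$ is concave.
The naive estimator $\hat\bbeta^*$ maximizes the sample partial likelihood with covariates $\bX^*$.

\begin{theorem}[Calibration bias; \citealp{sondhi2026}]
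\label{thm:main}
Assume (A1)--(A3). There are constants $C, \sigma_0 > 0$ such that the following holds whenever $\sigma \le \sigma_0$.
The function $\ell$ has a unique maximizer $\bth^*$, the estimator $\hat\bbeta^*$ converges in probability to $\bbeta^* = \bB^\top\bth^*$, and the RC information matrix
\[
\ORC = \int_0^1 \bOm\bigl(\bbeta + r(\bth^* - \bbeta)\bigr)\,dr
\]
is invertible. Moreover,
\begin{gather}
\bbeta - \bbeta^* = \bigl[(\bB^\top)^{-1} - \bI\bigr]\bbeta^* - \ORC^{-1}\uRC(\bbeta), \label{eq:identity}\\
\|\ORC^{-1}\uRC(\bbeta)\| \le C\,\|\bbeta\|\,\|\E[\bSig_{X|X^*}]\|^{1/2}. \label{eq:rate}
\end{gather}
If $\ORC$ is replaced by $\bOm(\bbeta)$, then \eqref{eq:rate} remains true, and \eqref{eq:identity} holds up to an error of norm at most $C\|\bbeta\|^2\sigma^2$.
\end{theorem}

The condition $\sigma \le \sigma_0$ is the regime $\sigma \to 0$ in which the original bound is asserted.
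The original proof takes the information at $\bbeta$ and treats a first-order Taylor approximation as an equality.
With that choice, \eqref{eq:identity} is not exact in general (Section~\ref{sec:example}).
Theorem~\ref{thm:main} therefore covers both readings of the information matrix.

\paragraph{Nonlinear calibration.}
The proof uses the fact that $\bZ$ is a conditional mean only twice: to identify $\E[\beps^{\otimes 2}]$ and to bound the exponential moments of $\bZ$.
Suppose that $\E[\bX \mid \bX^*]$ is nonlinear, as is typical with binary covariates, and redefine $\bZ = \mathbf{a} + \bB\bX^*$ as the least-squares predictor of $\bX$.
If $\bB$ is nonsingular and $\bZ$ also satisfies the tail bound in (A1)(ii), the same proof gives Theorem~\ref{thm:main} with $\E[\bSig_{X|X^*}]$ replaced by the residual covariance $\E[(\bX - \bZ)^{\otimes 2}]$.

\section{An Exactly Solvable Example}
\label{sec:example}

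Let $p = 1$, $0 < \beta \le 1$ and $0 < \sigma < 1$.
Take independent uniform signs $X^*, \xi \in \{-1, 1\}$ and put $X = (1 + \sigma\xi)X^*$.
Then $Z = X^*$, $B = 1$ and $\Var(X \mid X^*) = \sigma^2$.
Assumption (A2) holds because $X^*$ is the sign of $X$.
Let $\tau = 2$ and $\lambda_0(t) = \frac14\ind(t > 1)$.
Censor at time $1$ if $|X| < 1$, and at time $2$ otherwise.
We have $|X| \le 2$, and each of the values $\pm(1+\sigma)$ has mass at least $\frac14\exp(-e^2/4)$ in every risk set.
Hence (A1) holds with bounds free of $\beta$ and $\sigma$.

Write $\gamma = (1+\sigma)\beta$ and $h(t) = \Lambda_0(t)\sinh\gamma$.
Events occur only at times $t > 1$, when every subject at risk has hazard $\lambda_0(t)e^{\gamma X^*}$ and
\[
\Prob(T \ge t,\, X^* = \pm 1) = \tfrac14\exp\{-\Lambda_0(t)e^{\pm\gamma}\}.
\]
At these times $\bar Z_\theta(t) = \tanh(\theta - h(t))$ and $\E[X^* \mid T = t, \Delta = 1] = \bar Z_\gamma(t)$. Thus
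\[
u_{\mathrm{RC}}(\theta) = \E\bigl[\Delta\{\tanh(\gamma - h(T)) - \tanh(\theta - h(T))\}\bigr],
\qquad
\Omega(\theta) = \E\bigl[\Delta\operatorname{sech}^2(\theta - h(T))\bigr].
\]
The root is $\theta^* = \beta^* = \gamma$, so the residual $\theta^* - \beta$ equals $\beta\sigma$.
The rate in \eqref{eq:rate} therefore cannot be improved over models with given bounds in (A1).

Next, $h(t) \le \frac14\sinh(2\beta) \le \frac14\beta\sinh 2 < \beta$, so $\Omega$ is strictly decreasing on $[\beta,\gamma]$.
It follows that
\[
\frac{u_{\mathrm{RC}}(\beta)}{\Omega(\beta)} = \int_\beta^\gamma \frac{\Omega(\theta)}{\Omega(\beta)}\,d\theta < \gamma - \beta.
\]
With the information taken at $\beta$, identity \eqref{eq:identity} thus fails for every $\sigma \in (0,1)$.

\section{Discussion}
\label{sec:discussion}

The rate $\|\bbeta\|\sigma$ has a direct meaning: it bounds the root mean square error $\bbeta^\top\beps$ in the log hazard.
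Equation~\eqref{eq:key} below shows that the RC score is a weighted average of the resulting error in the hazard.
The censoring terms that had to be cancelled in the original proof never appear, because the score is never split.

\paragraph{Limitations.}
As in the original theorem, $C$ depends on features of the population that calibration summaries do not determine.
The bound is therefore not a numerical error bar.
We have treated the population bias with exactly observed outcomes, and have not examined the confidence intervals that \citet{sondhi2026} builds on the theorem.

\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982).
Cox's regression model for counting processes: a large sample study.
\emph{Annals of Statistics}, 10:1100--1120.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
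Preprint, arXiv:1107.3806.

\bibitem[Hughes(1993)]{hughes1993}
Hughes, M.~D. (1993).
Regression dilution in the proportional hazards model.
\emph{Biometrics}, 49:1056--1066.

\bibitem[Kong(1999)]{kong1999}
Kong, F.~H. (1999).
Adjusting regression attenuation in the Cox proportional hazards model.
\emph{Journal of Statistical Planning and Inference}, 79:31--44.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla, A.~K. (2018).
Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Lin and Wei(1989)]{lin1989}
Lin, D.~Y. and Wei, L.~J. (1989).
The robust inference for the Cox proportional hazards model.
\emph{Journal of the American Statistical Association}, 84:1074--1078.

\bibitem[Prentice(1982)]{prentice1982}
Prentice, R.~L. (1982).
Covariate measurement errors and parameter estimation in a failure time regression model.
\emph{Biometrika}, 69:331--342.

\bibitem[Sondhi(2026)]{sondhi2026}
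Sondhi, A. (2026).
Bias-corrected Cox regression with AI-extracted covariates via calibration summary statistics.
arXiv:2607.25868.

\bibitem[Spiegelman et~al.(1997)]{spiegelman1997}
Spiegelman, D., McDermott, A., and Rosner, B. (1997).
Regression calibration method for correcting measurement-error bias in nutritional epidemiology.
\emph{American Journal of Clinical Nutrition}, 65:1179S--1186S.

\bibitem[Struthers and Kalbfleisch(1986)]{struthers1986}
Struthers, C.~A. and Kalbfleisch, J.~D. (1986).
Misspecified proportional hazard models.
\emph{Biometrika}, 73:363--369.

\bibitem[Wang et~al.(1997)]{wang1997}
Wang, C.~Y., Hsu, L., Feng, Z.~D., and Prentice, R.~L. (1997).
Regression calibration in failure time regression.
\emph{Biometrics}, 53:131--145.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, S., Zhang, W., Yang, L., and Li, K. (2026).
Calibrated transfer learning for survival prediction and treatment inference.
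arXiv:2610.21677.

\end{thebibliography}

\newpage
\appendix
\section{Proof of Theorem 1}
\label{app:proof}

\paragraph{Conventions.}
The constant $C$ may change from line to line, and $\mathcal{N}$ is the closed unit ball centered at $\bbeta$.
For $f = f(t, \bX, \bX^*)$, write
\[
\langle f \rangle = \int_0^\tau \E[Y(t)f]\,\lambda_0(t)\,dt.
\]
This is an integral against a positive measure, so Cauchy--Schwarz applies to it. Since $Y \le 1$,
\begin{equation}
\av{(\bv^\top\beps)^2} \le L\|\bv\|^2\sigma^2 \qquad (\bv \in \R^p).
\label{eq:eps}
\end{equation}
By (A1), the density of an observed event at time $t$ given $\bX$ is $\E[Y(t) \mid \bX]\,e^{\bbeta^\top\bX}\lambda_0(t)$.
By (A2), conditioning also on $\bX^*$ changes nothing.
Hence $\E[\Delta f(T,\bX,\bX^*)] = \langle f e^{\bbeta^\top\bX}\rangle$.
With $w_{\bth} = e^{\bth^\top\bZ}s/s_{\bth}$, this gives
\begin{equation}
\uRC(\bth) = \av{(\bZ - \bar\bZ_{\bth})e^{\bbeta^\top\bX}}, \quad
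\bOm(\bth) = \av{(\bZ - \bar\bZ_{\bth})^{\otimes 2}w_{\bth}}, \quad
\bJ = \av{(\bX - \bar\bX)^{\otimes 2}e^{\bbeta^\top\bX}}.
\label{eq:forms}
\end{equation}

\paragraph{Moment bounds.}
Let $M = \|\bX\| + \|\bZ\|$.
Cauchy--Schwarz and the conditional Jensen inequality give $\E[e^{rM}] \le \E[e^{2r\|\bX\|}]$ for $r \ge 0$, which (A1)(ii) bounds in terms of $r$ and $K$.
Cauchy--Schwarz also gives
\[
s_{\min}^2 \le s(t)^2 \le s_{\bth}(t)\,\E[e^{2\bbeta^\top\bX - \bth^\top\bZ}].
\]
So $s$, $1/s$, $s_{\bth}$, $1/s_{\bth}$, $\bar\bX$ and $\bar\bZ_{\bth}$ are bounded by a constant for $t \le \tau$ and $\bth \in \mathcal{N}$.
Such bounds hold on every bounded set of $\bth$.
They justify differentiating $\ell$ under the expectation, and they bound its third derivatives on $\mathcal{N}$ by a constant.
Each factor marked $\le C$ below has an integrand of size at most $Ce^{CM}$.

\begin{proof}
\emph{Step 1: Change of variables.}
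By (A3), $\bth^\top\bZ = \bth^\top\mathbf{a} + (\bB^\top\bth)^\top\bX^*$, and the intercept cancels from the partial likelihood.
Thus $\hat\bbeta^* = \bB^\top\hat\bth$, where $\hat\bth$ maximizes the sample version $\ell_n$ of $\ell$.

\emph{Step 2a: The score is small.}
By the definition of $\bar\bZ_{\bbeta}$, we have $\langle(\bZ - \bar\bZ_{\bbeta})e^{\bbeta^\top\bZ}\rangle = \mathbf{0}$.
Subtracting this from the score in \eqref{eq:forms} gives
\begin{equation}
\uRC(\bbeta) = \av{(\bZ - \bar\bZ_{\bbeta})\,(e^{\bbeta^\top\bX} - e^{\bbeta^\top\bZ})}.
\label{eq:key}
\end{equation}
Since $|e^x - e^z| \le (e^x + e^z)|x - z|$, Cauchy--Schwarz and \eqref{eq:eps} yield
\begin{equation}
\|\uRC(\bbeta)\| \le
\underbrace{\av{\|\bZ - \bar\bZ_{\bbeta}\|^2(e^{\bbeta^\top\bX} + e^{\bbeta^\top\bZ})^2}^{1/2}}_{\le C}
\av{(\bbeta^\top\beps)^2}^{1/2}
\le C\|\bbeta\|\sigma.
\label{eq:score}
\end{equation}

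\emph{Step 2b: The information is bounded below.}
Fix $\bth \in \mathcal{N}$ and a unit vector $\bv$, and put $R = \bv^\top(\bX - \bar\bX)e^{\bbeta^\top\bX}$.
By the definition of $\bar\bX$, we have $\E[Y(t)R] = 0$ for every $t$.
In $\bv^\top\bJ\bv = \langle R\,\bv^\top(\bX - \bar\bX)\rangle$ we may therefore replace $\bar\bX$ by $\bar\bZ_{\bth}$, keeping $R$ fixed.
Writing $\bX = \beps + \bZ$ and applying Cauchy--Schwarz, we get
\begin{align*}
\kappa \le \bv^\top\bJ\bv
&= \av{R\,\bv^\top\beps} + \av{R\,\bv^\top(\bZ - \bar\bZ_{\bth})}\\
&\le \underbrace{\av{LR^2}^{1/2}}_{\le C}\,\sigma
+ \underbrace{\av{R^2/w_{\bth}}^{1/2}}_{\le C}\,\bigl(\bv^\top\bOm(\bth)\bv\bigr)^{1/2}.
\end{align*}
Choose $\sigma_0 \le \kappa/(2C)$ and put $c = \kappa^2/(2C)^2$. Then
\begin{equation}
\bOm(\bth) \succeq c\,\bI \qquad (\bth \in \mathcal{N}).
\label{eq:info}
\end{equation}

\emph{Step 2c: The root.}
Decrease $\sigma_0$ so that \eqref{eq:score} gives $\|\uRC(\bbeta)\| < c$.
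For every unit vector $\bv$, \eqref{eq:info} then gives $\bv^\top\uRC(\bbeta + \bv) \le \bv^\top\uRC(\bbeta) - c < 0$.
The maximum of $\ell$ over $\mathcal{N}$ is therefore attained at an interior point $\bth^*$, where $\uRC(\bth^*) = \mathbf{0}$.
As $\ell$ is concave on $\R^p$ and strictly concave on $\mathcal{N}$, this is its unique global maximizer.
Integrating the derivative of $\uRC$ along the segment from $\bbeta$ to $\bth^*$ gives $\uRC(\bbeta) = \ORC(\bth^* - \bbeta)$, and $\ORC \succeq c\,\bI$ by \eqref{eq:info}.
With \eqref{eq:score}, we obtain
\begin{equation}
\bth^* - \bbeta = \ORC^{-1}\uRC(\bbeta), \qquad \|\bth^* - \bbeta\| \le C\|\bbeta\|\sigma.
\label{eq:root}
\end{equation}

\emph{Step 3: Return to the naive estimator.}
For fixed $\bth$, the sample version of $s_{\bth}(t)$ is monotone in $t$ and converges uniformly by the Glivenko--Cantelli argument.
Its limit is bounded below, so $\ell_n(\bth) \to \ell(\bth)$ by the law of large numbers.
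If random concave functions on $\R^p$ converge pointwise in probability to a function with a unique maximizer, their maximizers converge to it in probability \citep[Appendix~II]{andersen1982}.
Thus $\hat\bth \to \bth^*$, and Step~1 gives $\hat\bbeta^* \to \bbeta^* = \bB^\top\bth^*$.
Substituting $\bth^* = (\bB^\top)^{-1}\bbeta^*$ into \eqref{eq:root} proves \eqref{eq:identity} and \eqref{eq:rate}.

For the last assertion, \eqref{eq:score} and \eqref{eq:info} give $\|\bOm(\bbeta)^{-1}\uRC(\bbeta)\| \le C\|\bbeta\|\sigma$.
The bound on the third derivatives of $\ell$ gives $\|\bOm(\bbeta) - \ORC\| \le C\|\bth^* - \bbeta\|$.
Hence
\[
\ORC^{-1}\uRC(\bbeta) - \bOm(\bbeta)^{-1}\uRC(\bbeta)
= \bOm(\bbeta)^{-1}\{\bOm(\bbeta) - \ORC\}(\bth^* - \bbeta)
\]
has norm at most $C\|\bbeta\|^2\sigma^2$.
\end{proof}

\end{document}
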